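# On Nearest-Neighbor Lattice Quantization Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which i.i.d. laws can be approached, in divergence per dimension, by the quantization noise of a lattice with its Euclidean Voronoi cell. The question is settled, over all lattices, for densities that are continuous, positive and piecewise $C^2$ on an interval $[-A,A]$ and vanish elsewhere. Such a density is attainable exactly when it is built from $x^2$ by finitely many soft minimizations over nested cyclic groups and a finite system of linear rate constraints is feasible. The only continuously differentiable ones among them are the truncated Gaussians and the uniform density.

## I. Introduction

The error of a dithered lattice quantizer is uniform over a basic cell. Zamir and Feder [2] showed that for good lattices with Voronoi cells it approaches white Gaussian noise in divergence per dimension; see [3] for recent, sharper bounds on the second moment. Gariby and Erez [1] showed that the Gaussian may be replaced by any continuous positive density on an interval. Their cells, however, are formed by a typicality rule. Ling and Li [4] obtain exactly prescribed errors by allowing cells of many shapes.

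It is natural to ask how much of this freedom comes from the lattice and how much from the partition. Suppose that the lattice is arbitrary but the encoder is the ordinary nearest-neighbor rule. Which of the targets in [1] remain?

One might expect only Gaussians, possibly truncated. However, Wang and He [5, Sec. II] found that random, not necessarily linear, $m$-ary codes with nearest-neighbor encoding have a different marginal error law, namely a truncated Gaussian divided by its periodization. We are not aware of an earlier converse that covers all lattices. Comparing second moments does not give one, since a lattice with i.i.d. noise need not be a good quantizer.

We determine all attainable targets of [1] that are piecewise $C^2$. They form a hierarchy whose first levels contain the truncated Gaussians and the laws of [5]. The recursion that generates it has the form familiar from Derrida's generalized random energy model [6]. The direct part uses averaging over lattices as in [7], with the random group codes of Sahebi and Pradhan [8], where rate constraints indexed by subgroups also appear.

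The main work is the converse. The ways of passing between nearly closest lattice points define a semigroup of operators, which is commutative because the cell is convex and symmetric. Comparing nearest-neighbor decoding with posterior sampling then produces a chain of projections in this semigroup. These projections are identified with subgroups of the circle.

Section II states the result and Section III constructs the lattices. Sections IV and V prove the converse, with several steps deferred to the Appendix. Section VI gives examples.

## II. Preliminaries and Statement of Main Result

### A. Lattices and Voronoi noise

Let $\Lambda\subset\mathbb R^n$ be a full-rank lattice with Euclidean Voronoi cell $\mathcal V$ of volume $V$. Its *Voronoi noise* $U$ is uniform on $\mathcal V$. The vector $W$ has i.i.d. components with density $f$. The letter $Z$ always denotes a fresh standard Gaussian vector. Logarithms are natural, $h$ is differential entropy and $H$ is discrete entropy.

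With $|x|$ the Euclidean norm, put
$$\|x\|=|x|/\sqrt n,\qquad (x,y)=x\cdot y/n,\qquad d(x)=\min_{\lambda\in\Lambda}\|x-\lambda\|.$$
For sequences of random vectors, $X\approx X'$ means $E\|X-X'\|^2\to0$. Constants $c,C>0$ do not depend on $n$.

We identify $[-A,A)$ with the circle $\mathbb T=\mathbb R/2A\mathbb Z$. Its subgroup of order $N$ is $\mathbb T_N$, and
$$[g]_N(x)=\frac1N\sum_{t\in\mathbb T_N}g(x+t).$$

### B. Statement of main result

**Definition 1.** A density $f$ is *admissible* if it is continuous and positive on $[-A,A]$, zero elsewhere, and $C^2$ on each of finitely many closed intervals covering $[-A,A]$.

These are the piecewise $C^2$ members of the permissible class of [1].

**Definition 2.** Let $k\ge0$, let $1=N_0<\dots<N_k$ be integers each dividing the next, and let $\beta_0>\dots>\beta_k\ge0$. Define functions on $\mathbb T$ by
$$\psi_0(x)=\frac{x^2}2,\qquad \psi_{j+1}=-\frac1{\beta_j}\log\big[e^{-\beta_j\psi_j}\big]_{N_{j+1}}\quad(j<k).\tag{1}$$
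The *cascade* with these parameters is the density on $[-A,A]$ given by
$$f\propto\exp\Big\{-\sum_{j<k}\beta_j(\psi_j-\psi_{j+1})-\beta_k\psi_k\Big\}.\tag{2}$$

Let $I_N=h([f]_N)-h(f)$. This is the capacity of the channel on $\mathbb T$ with inputs in $\mathbb T_N$ and additive noise $f$.

**Definition 3.** A *rate profile* for the cascade is a function $\kappa$ on the divisors of $N_k$ such that:

- $\kappa(MN)=\kappa(M)+\kappa(N)$ for coprime $M,N$;
- $r\mapsto\kappa(p^r)$ is nondecreasing and concave for every prime $p$;
- $\kappa(N)\le I_N$, with equality for $N=N_0,\dots,N_k$.

**Theorem 1.** For an admissible density $f$, the following are equivalent.

(a) The infimum of $\frac1nD(U\|W)$ over all dimensions and all lattices is zero.

(b) The density $f$ is a cascade that has a rate profile.

(c) There are lattices $\Lambda_n\supset2A\mathbb Z^n$ with $\frac1nD(U\|W)\to0$.

We call such an $f$ *attainable*.

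**Corollary 1.** An admissible density that is $C^1$ on $(-A,A)$ is attainable if and only if $f\propto e^{-\beta x^2/2}$ on $[-A,A]$ for some $\beta\ge0$.

**Corollary 2.** Every cascade with $N_k$ squarefree is attainable.

### C. Tools

Besides textbook facts, we use the following results.

- *Marton* [9]. A random vector at divergence $o(n)$ from a product law can be coupled with it so that the expected number of differing coordinates is $o(n)$.
- *Talagrand* [10]. A law at divergence $D$ from $N(0,t)$ can be coupled with it at mean square distance at most $2tD$.
- *McCann* [11]. Let $(X_0,X_1)$ be an optimal quadratic coupling of two densities. The divergence of $(1-s)X_0+sX_1$ from a log-concave density is convex in $s$.
- *Alaoglu–Birkhoff* [12]. The strong closure of a convex semigroup of Hilbert space contractions contains the orthogonal projection onto its fixed vectors.
- *Submodularity* (see [13]). For independent summands, $S\mapsto h(X+\sum_{i\in S}X_i)$ is submodular. The proof, by data processing, applies equally on a torus.

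## III. Ensemble of Lattices

Clearly (c) implies (a). We show here that (b) implies (c). If $\beta_0=0$, take $2A\mathbb Z^n$. Assume now that $\beta_0>0$.

Put $M=N_k$, $g=2Af$, $g_j=[g]_{N_j}$ and $r_N=E\log[g]_N(W_1)$. Then $I_N=r_1-r_N$. Averaging (2) successively over the subgroups gives
$$g_j/g_{j+1}=e^{-\beta_j(\psi_j-\psi_{j+1})},\qquad g_k\propto e^{-\beta_k\psi_k}.\tag{3}$$
The lattice is built as follows.

- Choose a product of cyclic groups whose orders are prime powers dividing $M$. For each $p^r\mid M$ with $r\ge1$, let the number of factors of order divisible by $p^r$ be $\lfloor n(\kappa(p^r)-\kappa(p^{r-1}))/\log p\rfloor$. Monotonicity and concavity make this possible.
- Add a cyclic factor of prime order $q\to\infty$, where $\frac1n\log q\to r_M$. Call the resulting group $\Gamma$.
- Draw a uniformly random homomorphism $\Psi:\Gamma\to\mathbb T^n$. Let $\Lambda\subset\mathbb R^n$ be the preimage of $\mathcal C=\Psi(\Gamma)$.

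We have $|\Gamma|=e^{nr_1+o(n)}$. For $N\mid M$, multiplication by $N$ annihilates $e^{n\kappa(N)+O(1)}$ elements of $\Gamma$.

### A. The second moment

The sum of $W$ and a uniform codeword is at divergence
$$E\log\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}\prod_i g(W_i+\Psi(\gamma)_i)$$
from the uniform law on $\mathbb T^n$. If $\gamma$ has order $N$, then $\Psi(\gamma)$ is uniform on $\mathbb T_N^n$. Also $[g]_N=1+O(1/q)$ when $q\mid N$. By Jensen's inequality, the ensemble average of the divergence is at most
$$E\log\Big(1+\sum_{N\mid M}e^{n(\kappa(N)-r_1)}\prod_i[g]_N(W_i)\Big)+o(n).$$
This is $o(n)$ by the law of large numbers, since $\kappa(N)-r_1+r_N\le0$.

Fix a $\Psi$ that is no worse than average. By Marton's inequality, a uniform point of $\mathbb T^n$ can be coupled to be close to $W$ plus a codeword. Hence
$$E\|U\|^2\le EW_1^2+o(1).\tag{4}$$

### B. Convergence in divergence

Let $\bar U$ be a uniformly chosen coordinate of $U$. The vector $N_jU\in\mathbb T^n$ differs from a uniform point by an element of $N_j\mathcal C$. Its density relative to the uniform law is therefore at most $|N_j\Gamma|=e^{nr_{N_j}+o(n)}$. Nonnegativity of $D(N_jU\|N_jW)$ now gives
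$$E\log g_j(\bar U)\le r_{N_j}+o(1).\tag{5}$$

If $\beta_k>0$, then (3) yields
$$\psi_0=\text{const}-\sum_{j=0}^ka_j\log g_j,\qquad a_0=\frac1{\beta_0},\quad a_j=\frac1{\beta_j}-\frac1{\beta_{j-1}}>0.$$
If $\beta_k=0$, the term $-a_k\log g_k$ is replaced by $\psi_k$. In that case $MW$ is uniform and $MU$ is at divergence $o(n)$ from uniform, so $E\psi_k(\bar U)\to E\psi_k(W_1)$.

In both cases, (4) forces asymptotic equality in (5) for $j=0$. Thus
$$\tfrac1nD(U\|W)=\tfrac1n\log|\mathcal C|-E\log g(\bar U)\to0 .$$

## IV. Proof of the Converse

Assume (a). Taking direct powers, we obtain lattices with $n\to\infty$ and $D(U\|W)=o(n)$. From now on, limits in $n$ are taken along a fixed free ultrafilter. A parameter that tends to zero *slowly* is chosen by the usual diagonal argument.

Put $\phi=-\log f$, extended periodically, and
$$\Phi(x)=\sum_i\phi(x_i),\qquad h_0=h(f),\qquad\sigma^2=EW_1^2.$$
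Finite divergence implies $\mathcal V\subset[-A,A]^n$, and Marton's inequality gives a coupling with $U\approx W$. Hence $f$ is even, $E\|U\|^2\to\sigma^2$, and $\log V=nh_0+o(n)$.

### A. Geometry of the cell

Let $\chi(x)=\Pr(x+\delta Z\in\mathcal V)$. This function is even and log-concave, and its $\Lambda$-translates sum to one. If $X\approx W$ and $\delta\to0$ slowly, then
$$-E\log\chi(X+\delta Z)=o(n).\tag{6}$$
For $X=U$, the left side equals $h(U+\delta Z)-\log V$. This is $o(n)$ by subadditivity of entropy and its upper semicontinuity under weak convergence with bounded variance. For general $X$, note that $-\log\chi\ge0$ has Hessian at most $\delta^{-2}I$. Therefore $-\log\chi(x)\le-2\log\chi(y)+|x-y|^2/\delta^2$, which reduces (6) to the first case.

The next lemma lets us work on the circle although $\Lambda$ need not contain $2A\mathbb Z^n$.

**Lemma 1.** There is a matrix $T$ with $T(2A\mathbb Z^n)\subset\Lambda$ and Frobenius norm $\|T-I\|_F=o(\sqrt n)$.

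Thus $T$ induces a homomorphism $\mathbb T^n\to\mathbb R^n/\Lambda$. Moreover $TX\approx X$ whenever $X$ has mean zero and covariance at most $CI$.

**Lemma 2.** Let $\Pi(x,\lambda)$ be a probability density on $\mathbb R^n\times\Lambda$ that is log-concave in $x$ and under which $x\bmod\Lambda$ is uniform. Let $(X_0,\lambda)$ and $(X_1,\lambda)$ have the same $\lambda$-marginal and be at divergence $o(n)$ from $\Pi$. Suppose that $E\|X_j\|^2\le\sigma^2+o(1)$ for $j=0,1$. Then they can be coupled, with the same $\lambda$, so that $X_0\approx X_1$.

The proofs are in Appendices A and B.

### B. A commutative semigroup

A *field* is a sequence of odd maps $[-A,A]^n\to\mathbb R^n$ with uniformly bounded Lipschitz constants. Let $\mathcal H$ be the Hilbert space obtained from fields, by quotient and completion, with
$$\langle u,v\rangle=\lim E(u(W),v(W)).$$
Every odd function in $L^2(f)$, applied componentwise, is an element of $\mathcal H$. We call these elements *scalar* and write $\bar u$ for the projection of $u$ onto them. Examples are $\phi'$ and the identity $\iota(x)=x$. On $\mathbb T$, the function $\iota$ is a sawtooth.

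A *link* is a sequence of couplings $(W,W')$ of two copies of $W$ with $E\,d(W-W')^2\to0$. It defines a contraction $P$ of $\mathcal H$ by
$$\langle u,Pv\rangle=\lim E(u(W),v(W')).$$
Let $\mathcal P$ be the weak closure of these operators. It is convex and weakly compact, and it contains $I$.

We record two estimates. For an $L$-Lipschitz field $u$ and $P\in\mathcal P$,
$$0\le\langle u,(I-P)u\rangle\le L^2\langle\iota,(I-P)\iota\rangle,\tag{7}$$
because for a link the middle term is $\frac12\lim E\|u(W)-u(W')\|^2$. For a link and a field $v$, uniformly in $0\le\eta\le1$,
$$\tfrac1nE\,\Phi(W'+\eta v(W))=h_0+\eta\langle v,P\phi'\rangle+O(\eta^{5/4})+o(1).\tag{8}$$
Indeed, the remainder $|\phi(x+s)-\phi(x)-s\phi'(x)|$ is at most $Cs^2/r$, plus $C|s|$ if $x$ is within $r$ of a break point of $\phi$. Take $r=\sqrt\eta$ and apply Cauchy–Schwarz.

**Lemma 3.** The set $\mathcal P$ is closed under products, and its elements are self-adjoint. Hence they commute.

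*Proof.* Closure under products is shown in Appendix C. Given a link, let $\lambda$ be the lattice point nearest to $W-W'$, and set
$$\Pi(x,\lambda)=\chi(x)\chi(x-\lambda)/V,\qquad X_0=W+\delta Z,\qquad X_1=\lambda-X_0.$$
The entropy of $(X_0,\lambda)$ is at least $nh_0$. By (6), applied to $W$ and to $W-\lambda\approx W'$, its divergence from $\Pi$ is $o(n)$. The same holds for $(X_1,\lambda)$, since $\Pi(\lambda-x,\lambda)=\Pi(x,\lambda)$.

Lemma 2 now gives two copies $(W,W')$ and $(\tilde W,\tilde W')$ of the link, with the same $\lambda$, such that $W\approx-\tilde W'$. It follows that $W'\approx-\tilde W$. Fields are odd and Lipschitz, so $\langle u,Pv\rangle=\langle v,Pu\rangle$. Finally, $PQ=(PQ)^*=QP$. ∎

### C. Comparing two decoders

Call $B\in\mathcal P$ *regular* if there is a pair $(X,\tilde X)\in\mathbb T^2$ with the following properties. Both marginals are $f$, the law is invariant under exchange and under joint negation, and $\langle u,Bw\rangle=Eu(X)w(\tilde X)$ for scalar $u,w$. In addition:

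- **(R1)** The conditional density of $X$ given $\tilde X-X$ lies between two positive constants that depend only on $f$.
- **(R2)** $E\exp\big(-\int_X^{X+t}\overline{B\phi'}\,\big)\le1$ for all $t$.
- **(R3)** $|E\,\overline{B\iota}(X+t)|\le A|t|\,\langle\phi',B\phi'\rangle^{1/2}$ for all $t$.

**Lemma 4.** For every $v\in\mathcal H$ there are $B,G\in\mathcal P$ such that, for all $P\in\mathcal P$ and $u,w\in\mathcal H$,
$$\langle v,B\phi'\rangle\le\min\{0,\langle v,P\phi'\rangle\},\tag{9}$$
$$\langle v,G\iota\rangle\le\langle v,P\iota\rangle,\tag{10}$$
$$\langle u,Gw\rangle^2\le\langle u,Bu\rangle\langle w,w\rangle.\tag{11}$$
If $v$ is scalar, $B$ can be chosen regular.

*Proof.* Gaussian convolutions of $2A\mathbb Z^n$-periodic fields are dense in $\mathcal H$. To make a field periodic, precompose it componentwise with an odd periodic Lipschitz approximation of $\iota$. By weak compactness, it therefore suffices to treat such a smoothed $v$ and finitely many links $P$.

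For small $\eta\ge0$, put
$$X_\eta=W+\eta v(W),\qquad Y_\eta=TX_\eta+\epsilon Z\bmod\Lambda,\qquad F(\eta)=\tfrac1nh(Y_\eta),$$
where $\epsilon\to0$ slowly. The Poincaré inequality for the product law bounds the covariance of $X_\eta$. So $TX_\eta\approx X_\eta$, uniformly in $\eta$.

Always $F\le h_0+o(1)$. Also $F(0)=h_0+o(1)$, since $U+\epsilon Z$ is uniform modulo $\Lambda$ and
$$D(TW+\epsilon Z\,\|\,U+\epsilon Z)\le E|TW-U|^2/2\epsilon^2=o(n).$$

*An upper bound on $F$.* For a link $(W,W')$ we have $Y_\eta=TR+e\bmod\Lambda$. Here $R=W'+\eta v(W)$, and $e\approx0$ does not depend on $\eta$.

Let $q$ be the density of $TW+\rho Z\bmod\Lambda$. Let $\zeta$ have independent $N(0,\rho^2)$ components conditioned to lie in $(-A,A)$. Jensen's inequality gives
$$-\log q(TR+e)\le E_\zeta\Big[\Phi(R+\zeta)+\frac{|e-T\zeta|^2}{2\rho^2}\Big]+\frac n2\log2\pi\rho^2-h(\zeta).$$
Use $h(Y_\eta)\le-E\log q(Y_\eta)$ and $\|T\|_F^2=n+o(n)$, and let $\rho\to0$ slowly. This gives $F(\eta)\le\frac1nE\Phi(R)+o(1)$. By (8),
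$$F(\eta)\le h_0+\eta\langle v,P\phi'\rangle+O(\eta^{5/4})+o(1).\tag{12}$$

*The derivative of $F$.* Let $p_\eta$ be the density of $Y_\eta$. Let $s_\eta$ be minus the logarithmic gradient of the density of $X_\eta$ on $\mathbb T^n$. Integration by parts gives
$$-T^\top\nabla\log p_\eta(Y_\eta)=E[s_\eta(X_\eta)\mid Y_\eta],\qquad F'(\eta)=-E\big(Tv(W),\nabla\log p_\eta(Y_\eta)\big).\tag{13}$$
By change of variables,
$$s_\eta(X_\eta)=(I+\eta Dv)^{-\top}\big(\phi'+\nabla\log\det(I+\eta Dv)\big)(W).$$
For a unit vector $a$, the derivative $\partial_av$ is the Gaussian convolution of a vector function of bounded length. Bessel's inequality then gives $\|D\partial_av\|_F\le C$. Hence $|\nabla\log\det(I+\eta Dv)|\le C\eta\sqrt n$, and $\|s_\eta(X_\eta)-\phi'(W)\|\le C\eta$.

Let $\tilde W$ be a conditionally independent copy of $W$ given $Y_\eta$. We have shown that
$$F'(\eta)=E(v(W),\phi'(\tilde W))+O(\eta).$$
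Now draw $\eta$ uniformly from $[0,\eta_n]$, where $\eta_n\to0$ slowly. Both $W$ and $\tilde W$ are close to $Y_\eta$ modulo $\Lambda$, so they form a link. Call its operator $B$. Integrating $F'$, and using (12) and $F\le F(0)+o(1)$, proves (9).

*The nearest-neighbor decoder.* Let $\hat X\in\mathcal V$ represent $Y_\eta$. Since $F'$ is bounded, $D(\hat X\|U)=o(n)$. Also $E\|\hat X\|^2\le\sigma^2+o(1)$. Apply Lemma 2 with $\Pi$ the law of $(U,0)$. It lets us generate, from $\hat X$ and fresh randomness, a copy $W^*\approx\hat X$ of $W$. Let $G$ be the operator of the link $(W,W^*)$. Conditioning on $(Y_\eta,\eta)$ and applying Cauchy–Schwarz gives (11).

For each fixed $\eta$, minimality of $\hat X$ in its coset gives
$$E\|\hat X\|^2\le E\|W'+\eta v(W)\|^2+o(1).$$
On the other hand, $\hat X-\eta v(W)$ is close to $W$ modulo $\Lambda$, so
$$E\|\hat X-\eta v(W)\|^2\ge\sigma^2-o(1).$$
Subtracting, we get
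$$E(v(W),\hat X)\le\langle v,P\iota\rangle+O(\eta)+o(1)/\eta .$$
The left side is bounded, so averaging over $\eta$ gives (10). Regularity is verified in Appendix D. ∎

### D. A chain of projections

Let $\mathcal H_0$ be the closed span of $\mathcal P\iota$. By Lemma 3 and the spectral theorem, we may identify $\mathcal H_0$ with $L^2(\mu)$ for a finite measure $\mu$. Under this identification $\iota=1$, and each $P\in\mathcal P$ acts as multiplication by a function with values in $[-1,1]$. These functions form a closed convex set $\mathcal D$, which is closed under products.

**Lemma 5.** The element $\phi'$ lies in $\mathcal H_0$, where it is a bounded function $\ell\ge0$. For every $b>0$ with $\mu(\ell=b)=0$, some regular $B_b$ acts on $\mathcal H_0$ as $\mathbf 1_{\ell<b}$.

*Proof.* Let $\mathcal Q$ be the closed convex cone generated by the vectors $(I-P)\iota$. Suppose that $\langle v_0,\cdot\rangle\le0$ on $\mathcal Q$. Apply Lemma 4 to $v=v_0-\theta\iota$ with $\theta>0$. By (10),
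$$0\le\langle v,(I-G)\iota\rangle\le-\theta\langle\iota,(I-G)\iota\rangle.$$
So $G=I$ by (7), and then $B=I$ by (11). Letting $\theta\to0$ in (9) and using the bipolar theorem, we obtain
$$\phi'\in\mathcal Q,\qquad(I-P)\phi'\in\mathcal Q\quad\text{for all }P\in\mathcal P.\tag{14}$$
In particular, $\phi'$ is a function $\ell\ge0$ in $L^2(\mu)$.

Let $\mathcal N$ be the set of measurable $g\ge0$ with $e^{-tg}\in\mathcal D$ for all $t>0$. It is closed under a.e. limits. It contains $\mathcal Q$, because $e^{-t(1-P)}$ is a Poisson mixture of powers of $P$. If $g\in\mathcal N$, then $\ell(1-e^{-tg})/t\in\mathcal Q$ by (14), and so $\ell g\in\mathcal N$. Thus every power of $\ell$ lies in $\mathcal N$, and
$$\mathbf 1_{\ell<b}=\lim_{m\to\infty}e^{-(\ell/b)^m}\in\mathcal D .$$

By (11), $B\ge G^2\ge0$ in Lemma 4. Taking $v=\mathbf 1_{P<0}$ in (9) therefore shows that every $P\in\mathcal D$ is nonnegative on $\{\ell>0\}$.

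Now take the scalar element $v=\phi'-b\iota=\ell-b$. The unique minimizer of $\int(\ell-b)P\,d\mu$ over $\mathcal D$ is $\mathbf 1_{\ell<b}$, so this is $G$. Hence $B=1$ on $\{\ell<b\}$. Then (9) with $P=G$ forces $B=0$ on $\{\ell>b\}$. This $B$ is $B_b$.

For scalar $u,w$, put $\mathcal E_b(u,w)=\langle u,(I-B_b)w\rangle$ and $\nabla_tu=u(\cdot+t)-u$. Let $\omega_b$ be the law of $\tilde X-X$. By (R1),
$$\mathcal E_b(u,u)\ge c\iint|\nabla_tu|^2\,dx\,d\omega_b(t),\qquad|\mathcal E_b(u,w)|\le C\iint|\nabla_tu\,\nabla_tw|\,dx\,d\omega_b(t).\tag{15}$$
Since $\phi'$ has bounded variation and $\iota$ has a jump, $\int|\nabla_t\phi'|^2\le C\int|\nabla_t\iota|^2$. Therefore $\int_{\ell>b}\ell^2\,d\mu\le C\mu(\ell>b)$ uniformly in $b$, and $\ell$ is bounded. ∎

## V. Assembling the Cascade

Below, the levels $a,b$ avoid the countably many atoms of $\ell$ whenever $B_a$ or $B_b$ is used. Given $N_j$, define the scalar functions
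$$f_j=[f]_{N_j},\qquad m_j=[\iota f]_{N_j}/f_j,\qquad s_j=-f_j'/f_j .$$
Thus $m_j$ and $s_j$ are the conditional means of $W_1$ and $\phi'(W_1)$ given $W_1\bmod\mathbb T_{N_j}$. We construct $N_j$ and $\beta_j$ inductively so that, in $\mathcal H_0$,
$$m_j=\mathbf 1_{\ell<\beta_{j-1}},\qquad s_j=\ell m_j.\tag{16}$$
This holds for $N_0=1$ and $\beta_{-1}=\infty$. Given (16), set
$$\beta_j=\operatorname{ess\,sup}\,\ell m_j,\qquad\xi_j=s_j-\beta_jm_j=-(\beta_j-\ell)_+ .$$
If $\xi_j=0$, stop and put $k=j$.

Otherwise $\beta_j>0$, and $\xi_j$ is a nonconstant odd function on $\mathbb T$. Its periods form a finite group $\mathbb T_{N_{j+1}}\supset\mathbb T_{N_j}$. This defines $N_{j+1}$. In Steps 1–3 we write $\beta=\beta_j$, $\xi=\xi_j$ and $M=\mathbf 1_{\ell<\beta}$.

**Step 1: $\bar M$ has every period of $\xi$.** Let $t$ be such a period. Define a bounded linear functional by
$$\Delta(u)=E\int_{W_1}^{W_1+t}\bar u.$$
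Since $\xi$ is odd and $t$-periodic, $\Delta(\xi)=0$.

Let $S_a=\ell\,\mathbf 1_{\ell<a}=B_a\phi'$. By (R2) and Jensen's inequality, $\Delta(S_a)\ge0$, and equality implies that $\bar S_a$ is $t$-periodic. By (R3) with $a\to0$, we have $\Delta(\mathbf 1_{\ell=0})=0$.

Now use the identity
$$(b-\ell)_+=b\,\mathbf 1_{\ell=0}+b\int_0^bS_a\,\frac{da}{a^2},\tag{17}$$
where the integral converges in $L^2(\mu)$. Applying $\Delta$ at $b=\beta$ shows that $\bar S_a$ is $t$-periodic for almost every $a<\beta$. By (17), the scalar projection of $\mathbf 1_{\ell=0}$ is then $t$-periodic. So is that of $(b-\ell)_+$ for every $b\le\beta$. The left derivative of $(b-\ell)_+$ at $b=\beta$ is $M$, which proves the claim.

**Step 2: (16) holds for $j+1$.** As $b\uparrow\beta$, we have $\mathcal E_b(\xi,\xi)\to0$. The continuous function $t\mapsto\int|\nabla_t\xi|^2$ vanishes only on $\mathbb T_{N_{j+1}}$. By (15), $\omega_b$ concentrates near this group. Hence $B_bu\to u$ for every $\mathbb T_{N_{j+1}}$-periodic scalar $u$, and so $\langle M,u\rangle=\langle\iota,u\rangle$. Together with Step 1, this gives $\bar M=m_{j+1}$.

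Moreover,
$$\langle M,M\rangle=\langle M,\iota\rangle=\langle m_{j+1},\iota\rangle=\langle m_{j+1},m_{j+1}\rangle.$$
So $M$ equals its projection $m_{j+1}$. Conditioning the periodic function $\xi$ on $W_1\bmod\mathbb T_{N_{j+1}}$ gives
$$\xi_j=s_{j+1}-\beta_jm_{j+1}.\tag{18}$$
Hence $s_{j+1}=\xi+\beta M=\ell M$.

**Step 3: $N_{j+1}>N_j$.** Suppose that $N_{j+1}=N_j$. Then $m_j=\mathbf 1_{\ell<\beta}$, so $\mu(b<\ell<\beta)>0$ for all $b<\beta$. Consequently
$$0<\mathcal E_b(\xi,\xi)\le(\beta-b)\,|\mathcal E_b(\xi,m_j)|.\tag{19}$$
Let $\tau$ be the distance from $t$ to $\mathbb T_{N_j}$. Both $\xi$ and $m_j$ are piecewise Lipschitz, and $\int|\nabla_tm_j|\le C\tau$. There are two cases.

- If $\xi$ has a jump, then $\int|\nabla_t\xi|^2\ge c\tau$.
- If it has none, then $|\nabla_t\xi|\le C\tau$. A nonzero Fourier coefficient, together with compactness, gives $\int|\nabla_t\xi|^2\ge c\tau^2$.

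In either case, (15) yields $|\mathcal E_b(\xi,m_j)|\le C\mathcal E_b(\xi,\xi)$. This contradicts (19) as $b\uparrow\beta$.

It also follows that $\beta_{j+1}<\beta_j$. Equality would give $\xi_{j+1}=\xi_j$ by (18), and hence $N_{j+2}=N_{j+1}$.

**Step 4: the construction stops.** By (18), at every stage $i$,
$$\phi'=\beta_0\iota-\sum_{j=1}^{i}(\beta_{j-1}-\beta_j)m_j+\xi_i.\tag{20}$$
The function $m_j$ jumps downward at each point of $A+\mathbb T_{N_j}$ and is continuous elsewhere. The jumps of $\xi_i$ are $O(1/N_i)$. If the construction continued forever, $\phi'$ would therefore have at least $N_j-1$ jumps for every $j$. This contradicts admissibility.

**Step 5: $f$ is a cascade.** We have $m_0=\psi_0'$. Suppose that $m_j=\psi_j'$ and $j<k$. Then $\xi_j=-(\log f_j+\beta_j\psi_j)'$, so $f_je^{\beta_j\psi_j}$ is $\mathbb T_{N_{j+1}}$-periodic. Averaging gives
$$f_j/f_{j+1}=e^{-\beta_j(\psi_j-\psi_{j+1})},$$
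and differentiating (1) gives $m_{j+1}=\psi_{j+1}'$. Finally, $\xi_k=0$ means $f_k\propto e^{-\beta_k\psi_k}$. This proves (2).

Appendix E extracts a rate profile from the lattices. With it, (a) implies (b), and Theorem 1 is proved. ∎

## VI. Examples

*Smooth targets.* By (20) with $\xi_k=0$, the derivative of an attainable density is discontinuous at exactly $N_k-1$ equally spaced interior points. A $C^1$ target therefore has $k=0$. In that case $\kappa(1)=0$ is a rate profile. This proves Corollary 1.

*Squarefree chains.* For squarefree $N$, the density $[f]_N$ is that of $W_1$ plus independent uniform elements of the groups $\mathbb T_p$, $p\mid N$. Hence $I_N$ is a monotone submodular function of the set of primes dividing $N$. Order the primes dividing $N_k$ so that every $N_j$ is an initial product, and put
$$\kappa(p_i)=I_{p_1\cdots p_i}-I_{p_1\cdots p_{i-1}}.$$
The additive extension satisfies $\kappa(N)\le I_N$ by submodularity, with equality at initial products. This proves Corollary 2.

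For instance, $k=1$ and $N_1=2$ give the attainable densities
$$f(x)\propto e^{-\beta_1x^2/2}\big(1+e^{\beta_0A(|x|-A/2)}\big)^{\beta_1/\beta_0-1},\qquad\beta_0>\beta_1\ge0.\tag{21}$$
The laws of [5] are the cascades with $k=1$ and $\beta_1=0$.

*Unattainable targets.* Let $f\propto e^{-a|x|^r}$ on $[-A,A]$, with $a>0$. For $r>2$, Corollary 1 excludes it. For $r=1$ there is one corner, so $f$ would have to be of the form (21). That is impossible, since (21) is strictly log-concave on $(0,A)$. In both cases there is $c_f>0$ such that $D(U\|W)\ge c_fn$ for every lattice in every dimension. With the partitions of [1], these same targets can be approached arbitrarily well.

## VII. Summary

Among positive, continuous, piecewise $C^2$ densities on $[-A,A]$, nearest-neighbor lattice quantization attains exactly the cascades that have a rate profile. Every other target in this class requires a different partition. The proof does not give a numerical value for the resulting gap. It does not cover densities that have unbounded support, vanish at the endpoints, or are merely continuous.

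## Appendix

### A. Proof of Lemma 1

We have $\sum_iD(U_i\|W_i)=o(n)$. By Pinsker's inequality, there is $\delta\to0$ such that all but $o(n)$ indices satisfy $\Pr(U_i\ge A-\delta)\ge c\delta$. Fix such an $i$, and let $z=E[U\mid U_i\ge A-\delta]$.

The ray through $z$ leaves $\mathcal V$ at $\theta z$, where $1\le\theta\le A/(A-\delta)$. It does so through a facet $\lambda\cdot x=|\lambda|^2/2$ with $\lambda\in\Lambda$. Put $u=2A\lambda/|\lambda|^2$. Then $|u\cdot x|\le A$ on $\mathcal V$, and $u\cdot z\ge A-\delta$. By Markov's inequality, $(U_i,u\cdot U)$ lies in $[A-2\delta,A]^2$ with probability at least $c\delta/2$. We claim that
$$E\big((e_i-u)\cdot U\big)^2=O(\delta^2).\tag{22}$$

This is clear if $u$ is parallel to $e_i$. Otherwise the pair has an even log-concave density. That density is at least $c/\delta$ at some point $a$ of the square, and hence on the segment $[-a,a]$. So $a_2U_i-a_1u\cdot U$ has density at least $c/\delta$ at zero. For a log-concave law on the line, the standard deviation times the maximal density is at most one. This gives (22).

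Let $\tau=2A/|u|^2$, so that $\tau u=\lambda$, and let $Q(x)=n\,d(x)^2$. For every fixed $y$, the vector $\nabla Q(U+y)$ has the law of $2U$. By (22), the variable
$$Q(U)-Q(U-\tau e_i)=Q(U-\tau u)-Q(U-\tau e_i)$$
therefore has $L^2$ norm $O(\tau\delta)$. It is at least $2\tau U_i-\tau^2$. Considering the event $U_i\ge A-\delta$ gives $\tau\ge2A-O(\sqrt\delta)$. That is, $|u|\le1+o(1)$.

Let $L$ be spanned by the eigenvectors of $\operatorname{Cov}U$ with eigenvalue below $\sigma^2/4$. Projecting $U\approx W$ onto $L$ shows that $\dim L=o(n)$. So for all but $o(n)$ indices, the projection of $e_i$ onto $L$ has length $o(1)$. By (22), the projection of $u-e_i$ onto $L^\perp$ has length $o(1)$. Together with $|u|\le1+o(1)$, this gives $|u-e_i|=o(1)$, and thus $|\lambda-2Ae_i|=o(1)$.

Set $Te_i=\lambda/2A$ for these indices and $Te_i=0$ for the rest. ∎

### B. Proof of Lemma 2

First let $Y\in\mathbb R^n/\Lambda$ be at divergence $D=o(n)$ from uniform. We claim that $E\,d(Y)^2\to\sigma^2$.

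Let $p_t$ be the density of $Y+\sqrt tZ$. Then
$$\tfrac{d}{dt}E\,d(Y+\sqrt tZ)^2=-\tfrac12E[\nabla d^2\cdot\nabla\log p_t],\qquad|\nabla d^2|\le2A/\sqrt n.$$
De Bruijn's identity gives $\int_0^\infty E|\nabla\log p_t|^2\,dt\le2D$. So for fixed $t$, the expectation changes by at most $A\sqrt{2tD/n}=o(1)$.

Since $W_1$ is bounded and centered, $D(\sqrt tZ_1+W_1\|\sqrt tZ_1)=O(t^{-2})$. By Talagrand's inequality and $W\approx U$, we can couple $\sqrt tZ$ with $\sqrt tZ+U$ at normalized mean square distance $O(1/t)+o(1)$. But $Y+\sqrt tZ+U$, with independent summands, is uniform. Letting $t\to\infty$ proves the claim.

Now couple $X_0$ and $X_1$ optimally given $\lambda$, and let $X$ be their midpoint. By McCann's theorem, $(X,\lambda)$ is at divergence $o(n)$ from $\Pi$. By data processing, the claim applies to $X\bmod\Lambda$. Thus
$$\sigma^2-o(1)\le E\|X\|^2\le\sigma^2+o(1)-\tfrac14E\|X_0-X_1\|^2.\qquad∎$$

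### C. Closure under products

Define $\mathcal L\supset\mathcal H$ in the same way as $\mathcal H$, from all sequences of odd measurable maps with $\sup_{n,x}\|u_n(x)\|<\infty$. A link can be made invariant under joint negation without changing its operator. It then acts on $\mathcal L$ by $\hat Pu=E[u(W')\mid W]$. Markov concatenations of links are links.

Let $\mathcal R$ be the convex semigroup of those $\hat P$ for which $W\approx W'$. Let $\mathsf E$ be the projection onto its fixed space. That space contains $\mathcal H$, and we show that it equals $\mathcal H$.

Let $u_0$ be a sequence bounded by $1$, and let $0<\epsilon<1$. By the Alaoglu–Birkhoff theorem, some $u=Ru_0$ with $R\in\mathcal R$ is within $\epsilon$ of $\mathsf Eu_0$. It is also bounded by $1$. Every link with $W\approx W'$ then satisfies
$$\lim E\|u(W)-u(W')\|^2\le4\epsilon^2.$$
Replace $u_n$ by simple functions with vanishing error. By diagonalization, there is $\delta>0$ with the following property for a set of $n$ in the ultrafilter. Every coupling with $\|W-W'\|\le3\delta$ satisfies $E\|u(W)-u(W')\|^2\le5\epsilon^2$.

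Partition the cube into finitely many cells of $\|\cdot\|$-diameter at most $\delta$ on which $u_n$ is constant. Join two cells if they come within distance $\delta$ and their values differ by more than $\sqrt\epsilon$. Take a maximum fractional matching, with the cell probabilities as capacities. Exchanging the matched mass is a coupling of the above kind, so this mass is at most $5\epsilon$. Every edge has a saturated endpoint. Hence, outside a set of probability at most $5\epsilon$,
$$\|u(x)-u(x')\|\le\sqrt\epsilon+L\|x-x'\|,\qquad L=2/\delta.$$

On a maximal $\sqrt\epsilon/L$-separated subset of the remaining set, $u$ is $2L$-Lipschitz. Extend it from this subset by Kirszbraun's theorem, project onto the unit ball, and take the odd part. The result is a field within $O(\sqrt\epsilon)$ of $u$. So $\mathsf Eu_0\in\mathcal H$.

For two links we now have $PQ=\mathsf E\hat P\,\mathsf E\hat Q$ on $\mathcal H$. This is a strong limit of link operators $\mathsf E\hat PR\hat Q$ with $R\in\mathcal R$. Separate weak continuity of multiplication extends the conclusion to all of $\mathcal P$. ∎

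### D. Regularity in Lemma 4

For smooth periodic scalar $v$, the coordinates of $X=X_\eta\in\mathbb T^n$ are i.i.d. with an even density $g$. As $\eta\to0$, we have $g\to f$ uniformly and $s=-g'/g\to\phi'$ boundedly in $L^2$.

Fix $i$ and put $\tau=Te_i$. Then $Y_\eta=Y^\circ+X_i\tau$, where $Y^\circ$ is independent of $X_i$ and has some density $r$. Let $p$ be the density of $Y_\eta$, and let $\tilde X$ be a posterior copy of $X$. The density of $(X_i,\tilde X_i)$ at $(x,x+t)$ is
$$g(x)g(x+t)\int\frac{r(z)\,r(z-t\tau)}{\int g(x+y)\,r(z-y\tau)\,dy}\,dz .$$
As $x$ varies, it changes by a factor of at most $(\max g/\min g)^3$. This gives (R1).

By (13),
$$a(x):=E[s(\tilde X_i)\mid X_i=x]=-\frac d{dx}E\log p(Y^\circ+x\tau).$$
Jensen's inequality yields
$$E\exp\Big(-\int_{X_i}^{X_i+t}a\Big)\le E\,\frac{p(Y_\eta+t\tau)}{p(Y_\eta)}=1,$$
which gives (R2).

Let $m(y)=E[\iota(X_i)\mid Y_\eta=y]$. Then $E[\iota(\tilde X_i)\mid X_i=x]=Em(Y^\circ+x\tau)$ and $Em(Y_\eta)=0$. By (13),
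$$|Em(Y_\eta+t\tau)|\le A|t|\int|\tau\cdot\nabla p|\le A|t|\big(E\,s(X_i)s(\tilde X_i)\big)^{1/2},$$
which gives (R3).

By convexity, the three properties survive averaging over $i$ and $\eta\le\eta_n$, up to $o(1)$. They also survive weak limits of the pair law. Indeed, the marginal densities converge uniformly, so the bounded conditional means converge weakly and their integrals over arcs converge pointwise. This covers both the limit in $n$ and the compactness step in Lemma 4. ∎

### E. The rate profile

Define
$$\mathcal K_\epsilon(N)=\{\alpha\in\mathbb T_N^n:d(T\alpha)\le\epsilon\},\qquad\kappa(N)=\lim_{\epsilon\downarrow0}\lim_n\tfrac1n\log|\mathcal K_\epsilon(N)|.$$

*Algebraic properties.* Monotonicity under divisibility is clear. For coprime $M,N$, addition injects $\mathcal K_\epsilon(M)\times\mathcal K_\epsilon(N)$ into $\mathcal K_{2\epsilon}(MN)$. The map $\alpha\mapsto(N\alpha,M\alpha)$ injects $\mathcal K_\epsilon(MN)$ into $\mathcal K_{N\epsilon}(M)\times\mathcal K_{M\epsilon}(N)$. This proves additivity.

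The map $(\alpha,\alpha')\mapsto p\alpha+\alpha'$ sends $\mathcal K_\epsilon(p^{r+1})\times\mathcal K_\epsilon(p^{r-1})$ into $\mathcal K_{(p+1)\epsilon}(p^r)$. Within a fiber, the first components differ by elements of $\mathcal K_{2\epsilon}(p^r)$ and determine the second. This proves concavity.

*The inequality $\kappa(N)\le I_N$.* If $Y=X\bmod\Lambda$ with $X\approx W$, then
$$H(W\mid Y,NW)=o(n),\tag{23}$$
where $NW$ is taken in $\mathbb T^n$. Indeed, $\chi$ is a probability distribution on each coset. By (6), $X+\delta Z$ therefore has conditional entropy $o(n)$ given $(Y,Z)$. Together with $NW$, it determines all but $o(n)$ coordinates of $W$ on average, and Fano's inequality gives (23).

Let $\alpha$ be uniform on $\mathcal K_\epsilon(N)$ and independent of $W$, with $\epsilon\to0$ slowly. Apply (23) to $Y=T(W+\alpha)$. It gives $H(\alpha\mid W+\alpha)=o(n)$, so $H(\alpha)\le nI_N+o(n)$.

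*Equality for $N=N_j$, $j\ge1$.* Put $H_N=H(W_1\mid NW_1)=\log N-I_N$. The increasing map of $[-A,A]$ that carries $f$ to $(1-\theta)f+\theta f_j$ is
$$\Theta(x)=x+\theta v(x)+O(\theta^2),\qquad v(x)=\frac1{f(x)}\int_0^x(f-f_j).$$

Take $\beta_j<b<\beta_{j-1}$. Then
$$\langle v,B_b\phi'\rangle=\langle v,s_j\rangle=\int(f-f_j)\log f_j=0.$$
Also $\mathcal E_b(\xi_{j-1},\xi_{j-1})=0$, so $\omega_b$ is supported on $\mathbb T_N$. Hence $\mathcal E_b(u,u)=0$ for $u(x)=\iota(Nx)$. By diagonalization, there is an actual link with $\langle v,P\phi'\rangle=0$ and $u(W)\approx u(W')$.

Round $W'-W$ to the nearest point $\alpha\in(2A/N)\mathbb Z^n$, so that $\alpha\approx W'-W$. Put $X=\Theta(W)$ and $X'=X+\alpha$ in $\mathbb T^n$. Then $NX'=NX$, which has the law of $NW$. By (8),
$$\tfrac1nH(X'\mid NX')\le\tfrac1n\sum_iE\log\frac{Nf_j(X_i')}{f(X_i')}\le H_N+O(\theta^{5/4})+o(1).$$

Modulo $\Lambda$, the vector $T\alpha$ equals $e=e'+Te''$ with $e'\approx0$ and $e''\approx0$. For $\Sigma=E\,ee^\top$, the triangle and Hölder inequalities for the trace norm give
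$$\operatorname{tr}\Sigma^{1/2}\le\sqrt n\,(E|e'|^2)^{1/2}+\|T\|_F(E|e''|^2)^{1/2}=o(n).$$
Let $Y=TX+\epsilon Z\bmod\Lambda$, with $\epsilon\to0$ slowly. Using $\log(1+s^2)\le s$, we get
$$I(X;Y\mid X')\le\tfrac12\log\det(I+\Sigma/\epsilon^2)\le\operatorname{tr}\Sigma^{1/2}/2\epsilon=o(n).$$
Therefore
$$\tfrac1nI(X;Y\mid NX)\le H_N+O(\theta^{5/4})+o(1).\tag{24}$$

The law of $X$ can also be produced in another way. Put each index in a set $S$ independently with probability $\theta$, and add independent uniform elements of $\mathbb T_N$ to the coordinates of $W$ in $S$. Let
$$R(\theta)=\tfrac1nI(X;Y\mid NX,S).$$
This function is concave by submodularity, and it is bounded by the right side of (24). By (23), $R(0)=H_N-o(1)$. Hence $R(1)\le H_N+O(\theta^{1/4})+o(1)$, and we may let $\theta\to0$.

At $\theta=1$, the vector $X$ is uniform on its coset of $\mathbb T_N^n$. So for $\alpha$ uniform on $\mathbb T_N^n$,
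$$H(\alpha\mid T\alpha+\epsilon Z\bmod\Lambda)\ge nI_N-o(n).$$
With probability $1-o(1)$, we have $\|Z\|\le2$. The observation then confines $\alpha$ to a translate of $\mathcal K_{4\epsilon}(N)$. Thus $\kappa(N)\ge I_N$. ∎
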